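# Instance-Optimal Algorithms for Walrasian Equilibrium Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-confidence identification of an exact Walrasian equilibrium in a combinatorial market whose valuations are observed only through noisy queries. Earlier algorithms for this model query every bundle and return approximate equilibria. We show that on every market the sample complexity is governed by one number $H$: the sum of the inverse squared utility gaps, minimized over all equilibrium prices. Any algorithm with risk $\delta$ needs of order $H\log(1/\delta)$ queries. A simple sampling rule, Proportional LUCB, attains this bound up to a logarithmic factor at every confidence level, without knowing which prices are cheapest to certify. For $n$ buyers with gross substitutes valuations over $m$ items, we give an algorithm with polynomial sample complexity. Its coefficient of $\log(1/\delta)$ is $O((nm+m^3)/\Gamma^2)$, where $\Gamma$ is the welfare gap, and we prove that this is optimal in the worst case when $n\ge m$.

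## 1 Introduction

In a combinatorial market, indivisible items are sold to buyers who value bundles of items. A *Walrasian equilibrium* is an allocation together with item prices at which every buyer receives a favorite bundle and unsold items are free. Equilibria exist in assignment markets, where they are the core outcomes [19], and more generally under gross substitutes [12, 8]. Their computation from exact values is well understood [16]. We consider the case in which values can only be estimated, for instance by surveys, simulations or trial allocations.

We treat this as a pure exploration problem in a bandit model. The learner repeatedly picks a buyer and a bundle and receives a noisy observation of the corresponding value. After a number $\tau$ of queries of its choice, it recommends an allocation and prices. These must form an exact equilibrium of the true market, except with probability $\delta$. The question is how large $\tau$ has to be.

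Two difficulties arise. First, there is a continuum of correct answers, and some are much cheaper to certify than others. The cheapest prices depend on the unknown values, and they need not be the prices with the largest margin. Second, the number of bundles can be exponential. The gross substitutes condition should help, but estimated valuations do not satisfy it.

**Related work.** The model is due to Areyan Viqueira, Cousins and Greenwald [1]. They obtain approximate equilibria by estimating all values uniformly, and they propose a pruning rule whose savings are shown experimentally. To our knowledge, neither the instance-dependent sample complexity of equilibrium identification nor a polynomial bound under gross substitutes was known. In matching markets with transfers, Jagadeesan et al. [9] obtain logarithmic regret by using robust dual solutions. Tran et al. [20] learn an exact core point of a strictly convex cooperative game. Oki and Sakaue [14] maximize a single gross substitutes function from noisy values. With exact values, Paes Leme and Wong [16] compute a gross substitutes equilibrium in time $\widetilde O(nm+m^3)$, and show that prices with a positive margin exist when the efficient allocation is unique.

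Finding the allocation alone is a combinatorial pure exploration problem [4, 3]. Our algorithm follows the leader and challenger scheme of CLUCB [4]. CLUCB queries the most uncertain arm on which the two disagree, and its bound carries a squared combinatorial width. We spread the queries over the disagreement in proportion to the confidence radii. A related idea is used, with an asymptotic analysis, for top-two algorithms [21]. For problems with many correct answers, the general theory of Degenne and Koolen [5] and Poiani et al. [17] gives optimality in the limit $\delta\to0$. Our upper and lower bounds both hold at a fixed $\delta$. Zheng et al. [22] approximately solve linear programs with a noisy right-hand side, with bounds that depend on the iterates of the ellipsoid method.

**Outline and contributions.** Section 2 defines the problem and Section 3 presents Proportional LUCB. Section 4 shows that its sample complexity matches a lower bound on every market, up to a logarithmic factor. Finding the cheapest prices therefore costs essentially no more than certifying them. Section 5 treats gross substitutes. There we combine Proportional LUCB with a noise-tolerant cycle-canceling search, and we determine the worst-case coefficient of $\log(1/\delta)$ up to a constant. Complete proofs are in the appendix.

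## 2 Problem Setting

There are $n$ buyers and a set $[m]$ of items. Buyer $i$ has a known *menu* $\mathcal M_i\subseteq 2^{[m]}$, containing $\emptyset$ and at least one other bundle, and an unknown valuation $v_i:\mathcal M_i\to\mathbb R$ with $v_i(\emptyset)=0$. The menus may contain all bundles. In an *assignment market* they contain the bundles of size at most one.

The set of arms is $\mathbb A:=\{(i,S):S\in\mathcal M_i\setminus\{\emptyset\}\}$, and $K:=|\mathbb A|$. A query to $a=(i,S)$ returns an independent sample from a $1$-subgaussian distribution with mean $v_a:=v_i(S)$.

An *allocation* $X=(X_1,\dots,X_n)$ consists of disjoint bundles $X_i\in\mathcal M_i$. It is *efficient* if it maximizes the welfare $W(X):=\sum_i v_i(X_i)$. For prices $p\in\mathbb R^m$, let $u_i(S,p):=v_i(S)-\sum_{j\in S}p_j$.

**Definition 1.** A pair $(X,p)$ is an *equilibrium* if $p\ge0$, every unsold item has price $0$, and each $X_i$ maximizes $u_i(\cdot,p)$ over $\mathcal M_i$. We write $\mathcal P^\star$ for the set of equilibrium prices.

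**Definition 2.** An algorithm is *$\delta$-correct* on a class of markets if, on each market of the class, the probability that it stops and recommends a pair that is not an equilibrium is at most $\delta$. Its total number of queries is denoted by $\tau$.

We use a symbol $\bot$ for "no item". Adding or removing it leaves a bundle unchanged, and $p_\bot:=0$.

**Definition 3.** A function $f:2^{[m]}\to\mathbb R$ is *gross substitutes* if for all $S,T$ and $j\in S\setminus T$ there is $k\in(T\setminus S)\cup\{\bot\}$ with
$$f(S)+f(T)\le f(S-j+k)+f(T+j-k).$$
In a *substitutes market of capacity $r\in[m]$*, each menu consists of all bundles of size at most $r$. Each $v_i$ takes values in $[0,1]$ and is the restriction of a gross substitutes function.

The exchange inequality is equivalent to the original condition of Kelso and Crawford [6]. Capacity $r=1$ gives assignment markets, and $r=m$ places no restriction on bundles.

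Finally, the polytope of *fractional allocations* is
$$\mathcal F:=\Big\{x\in\mathbb R_+^{\mathbb A}:\ \sum_{S}x_{i,S}\le1\ \ \forall i,\quad \sum_{(i,S):\,j\in S}x_{i,S}\le1\ \ \forall j\Big\}\subseteq[0,1]^{\mathbb A}.$$
Its integer points are the allocations. Maximizing $v\cdot x$ over $\mathcal F$ is the configuration linear program. When it has an integer optimum, the optimal dual variables of the item constraints are equilibrium prices [2].

## 3 Proportional LUCB

### 3.1 Generic algorithm

Let $\hat v_{a,N}$ be the average of the first $N$ samples of arm $a$. We suppose that a positive function $\beta$ is given such that the event
$$\mathcal E:=\big\{|\hat v_{a,N}-v_a|\le\beta(N)\ \text{ for all }a\in\mathbb A,\ N\ge1\big\}$$
has probability at least $1-\delta$. In a given round, $N_a$ is the number of samples of arm $a$ so far, $\hat v_a:=\hat v_{a,N_a}$ and $\beta_a:=\beta(N_a)$.

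**Sampling rule.** Each round computes a leader $x$ and a challenger $z$:
$$x\in\arg\max_{y\in\mathcal F}\hat v\cdot y,\qquad \tilde v_a:=\hat v_a+(1-2x_a)\beta_a,\qquad z\in\arg\max_{y\in\mathcal F}\tilde v\cdot y. \tag{1}$$
If $x$ is an allocation, $\tilde v$ uses lower confidence bounds on its arms and upper confidence bounds on all others. Both $x$ and $z$ may be fractional, so we measure their disagreement by
$$\lambda_a:=x_a(1-z_a)+z_a(1-x_a). \tag{2}$$
If $\lambda\ne0$, one query is shared among the arms in the proportions
$$q_a:=\frac{\lambda_a\beta_a}{\sum_{a'}\lambda_{a'}\beta_{a'}}. \tag{3}$$
Each arm accumulates its shares and is queried whenever they add up to a whole query.

**Stopping and recommendation rule.** The algorithm stops when $\lambda=0$. In that case $x=z$ is an integer point, hence an allocation $X$. It recommends $X$ together with optimal dual item prices of the program $\max_{y\in\mathcal F}\tilde v\cdot y$.

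**Lemma 1.** *On $\mathcal E$, if the algorithm stops, it recommends an equilibrium.*

### 3.2 Our instantiation

We use the time-uniform bonus
$$\beta(N):=2\sqrt{\frac1N\log\frac{4K\log_2^2(2N)}{\delta}}, \tag{4}$$
which is calibrated in Appendix A.

> **Algorithm 1: Proportional LUCB (P-LUCB)**
>
> Query each arm once and set $R_a:=1$ for all $a$. Then repeat:
> 1. Compute $x$, $\tilde v$, $z$ and $\lambda$ by (1) and (2).
> 2. If $\lambda=0$, output the allocation $x$ and optimal dual prices for $\tilde v$.
> 3. For each arm $a$, add $q_a$ to $R_a$. If $\lfloor R_a\rfloor$ has increased, query $a$ once.

Thus $N_a=\lfloor R_a\rfloor$ at the start of every round. A round solves two linear programs with $K$ variables.

## 4 Theoretical analysis

For prices $p$, the *gap* of arm $a=(i,S)$ is
$$\Delta_a(p):=\Big|u_i(S,p)-\max_{T\in\mathcal M_i\setminus\{S\}}u_i(T,p)\Big|.$$
The complexity of the market is
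$$H:=\inf_{p\in\mathcal P^\star}\sum_{a\in\mathbb A}\frac1{\Delta_a(p)^2}.$$
It is finite exactly when there is an equilibrium at which every buyer has a unique favorite bundle. Throughout, $O(\cdot)$ hides only universal constants.

**Theorem 1.** *Let $\delta\in(0,1/2]$. P-LUCB is $\delta$-correct on all markets. If $H<\infty$, then with probability at least $1-\delta$ it recommends an equilibrium after at most*
$$3K+O\left(\inf_{p\in\mathcal P^\star}\sum_{a\in\mathbb A}\frac{1}{\Delta_a(p)^2}\log\Big(\frac K\delta\log\Big(e+\frac1{\Delta_a(p)}\Big)\Big)\right)$$
*queries. In particular, $\tau\le 3K+O\big(H\log(\frac K\delta\log(e+H))\big)$ with this probability.*

Appendix D proves the following lower bound, which holds on every market.

**Theorem 2.** *Fix the menus and let $\delta\le1/100$. Consider an algorithm that is $\delta$-correct on all markets with these menus and unit-variance Gaussian noise. On any such market, $\mathbb P(\tau\le B)\ge1/2$ implies*
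$$B\ge\frac{H}{64}\log\frac1\delta .$$
*In particular, $\mathbb E[\tau]\ge\frac{H}{128}\log\frac1\delta$.*

Apart from the additive $3K$, the two bounds are within a constant factor as soon as $1/\delta\ge K\log(e+H)$. For larger $\delta$ they are within a factor $O(\log(2K\log(e+H)))$. If $H=\infty$, no $\delta$-correct algorithm has a finite expected sample complexity.

The minimization over prices matters. Consider an assignment market with $n>m$ and a parameter $\gamma\le1/4$. Buyer $i<m$ values items $i$ and $i+1$ at $1/2$, buyer $m$ values item $m$ at $1/2$, and every other buyer values item $1$ at $1/2-\gamma$. All remaining values are zero. At the prices $p_j=1/2-(m+1-j)s$ with $0<s<\gamma/m$, there are $2m-1$ arms with gap $s$ and $n-m$ arms with gap $\gamma-ms$. All other gaps are at least $1/4$.

The smallest gap is maximized at $s=\gamma/(m+1)$, where $\sum_a\Delta_a^{-2}\ge nm^2/\gamma^2$. The choice $s=\gamma/(2m)$ gives $H=O((n+m^3)/\gamma^2+nm)$. For large $n$ and small $\gamma$, certifying the prices with the largest margin thus loses a factor of order $m^2$.

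**Sketch of proof of Theorem 1.** Fix any equilibrium $(X^\star,p)$, and let $x^\star\in\{0,1\}^{\mathbb A}$ represent $X^\star$. The first lemma says that the gaps control the loss of welfare.

**Lemma 2.** *Every $y\in\mathcal F$ satisfies $v\cdot(x^\star-y)\ge\frac12\sum_a\Delta_a(p)\,|x^\star_a-y_a|$. Moreover, every efficient allocation forms an equilibrium with $p$.*

The second says that, on average under $q$, the gaps are not much larger than the confidence radii.

**Lemma 3.** *On $\mathcal E$, every round with $\lambda\neq0$ satisfies $\sum_a q_a\,\Delta_a(p)/\beta_a\le6$.*

By Markov's inequality, at least half of each shared query goes to arms with $\beta_a\ge\Delta_a(p)/12$. An arm satisfies this condition only until it has about $\Delta_a(p)^{-2}\log(K/\delta)$ samples, which bounds the number of rounds. The algorithm does not depend on $p$, so the bound holds for all equilibrium prices at once. The details are in Appendix B.

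## 5 Gross substitutes markets

In a substitutes market, $K$ can be exponential in $m$. Theorem 2 does not apply when the learner knows that the valuations are gross substitutes, and most bundles need never be queried.

Let $X^\star$ be an efficient allocation. The *welfare gap* and the *margin* are
$$\Gamma:=W(X^\star)-\max_{X\ne X^\star}W(X),\qquad \omega:=\max_{p\in\mathcal P^\star}\min_{a\in\mathbb A}\Delta_a(p).$$
A *neighbor* of a bundle $S$ is another bundle of the menu obtained by adding, removing or exchanging one item. The *local market at $X$* restricts the menu of buyer $i$ to $X_i$, its neighbors and $\emptyset$. It has at most $\sum_i(|X_i|+1)(m+1)\le(n+m)(m+1)$ arms. Let $H_{\rm loc}$ be the complexity $H$ of the local market at $X^\star$.

Appendix C describes an algorithm, Search-and-Certify, that follows the explore and verify scheme of Karnin [10]. It looks for $X^\star$ at constant confidence, then runs P-LUCB on the local market at the allocation it has found.

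**Theorem 3.** *Let $\delta\le1/4$. Search-and-Certify is $\delta$-correct on substitutes markets of capacity $r$. If $\Gamma>0$, then*
$$\mathbb E[\tau]=O\left(H_{\rm loc}\log\frac1\delta+\frac{nm+rm^2}{\omega^2}\,\log^2(2m)\,\log\Big(2nm\log\frac e\omega\Big)\right).$$

**Theorem 4.** *In a substitutes market with $\Gamma>0$,*
$$\omega\ge\frac{\Gamma}{2(m+1)}\qquad\text{and}\qquad H_{\rm loc}\le\min\left\{\frac{4nm+15m(m+1)^2}{\Gamma^2},\ \frac{(n+m)(m+1)}{\omega^2}\right\}.$$

A margin of order $\Gamma/m$ is known from [16]. By itself it only gives $H_{\rm loc}=O((nm^3+m^4)/\Gamma^2)$. We construct prices at which few gaps are that small. The next theorem shows that both bounds on $H_{\rm loc}$ are of the right order.

**Theorem 5.** *Let $n\ge m\ge2$, $r\in[m]$, $0<\gamma\le1/(5m)$ and $\delta\le1/100$. There are two substitutes markets of capacity $r$, with unit-variance Gaussian noise, such that the following holds for every algorithm that is $\delta$-correct on substitutes markets of capacity $r$.*

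1. *The first has $\Gamma=\gamma$. On it, $\mathbb P(\tau\le B)\ge1/2$ implies $B\ge\frac{m^3}{50\gamma^2}\log\frac1\delta$.*
2. *The second has $\Gamma\ge\gamma$ and $\omega\ge\gamma/2$. On it, $\mathbb P(\tau\le B)\ge1/2$ implies $B\ge\frac{nm}{50\gamma^2}\log\frac1\delta$.*

In this range of parameters, the worst-case coefficient of $\log(1/\delta)$ is therefore $\Theta((nm+m^3)/\Gamma^2)$ in terms of the welfare gap and $\Theta(nm/\omega^2)$ in terms of the margin. It is the same for general gross substitutes as for assignment markets. Up to logarithmic factors, the first rate holds at every confidence level when $r=1$, by Theorem 1 and because $H=H_{\rm loc}$ in that case. The second holds at every confidence level when $n\ge rm$, by Theorem 3.

## 6 Conclusion and perspective

Identifying an exact Walrasian equilibrium costs, up to a logarithmic factor, as much as certifying the cheapest equilibrium prices. Under gross substitutes the cost is polynomial, and its worst-case dependence on the confidence is determined up to a constant.

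Two questions remain for gross substitutes. We have not shown that the $\delta$-independent term of Theorem 3 is optimal when $r>1$ and $n<rm$. Also, our optimality there is in the worst case: on a particular market, queries to bundles far from $X^\star$ might give a certificate cheaper than $H_{\rm loc}$.

---

## Outline and Notation

Appendix A proves the correctness of P-LUCB and Appendix B bounds its sample complexity. Appendix C proves Theorems 3 and 4, and Appendix D proves Theorems 2 and 5. Absolute values of vectors and inequalities between vectors are coordinatewise. In inner products, $\beta$ denotes the vector $(\beta_a)_{a\in\mathbb A}$.

## A Correctness

### A.1 Proof of Lemma 1

At stopping, the allocation $X$ maximizes $\tilde v\cdot y$ over $\mathcal F$. The dual program minimizes $\sum_i\pi_i+\sum_jp_j$ over $\pi,p\ge0$, subject to $\pi_i\ge\tilde v_{i,S}-\sum_{j\in S}p_j$ for every arm $(i,S)$.

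Let $(\pi,p)$ be an optimal dual solution. By complementary slackness, unsold items have price zero, $\pi_i=0$ if $X_i=\emptyset$, and the constraint of $(i,X_i)$ is tight otherwise. Hence $(X,p)$ is an equilibrium for the values $\tilde v$.

On $\mathcal E$, we have $v_a\ge\tilde v_a$ for the arms of $X$ and $v_a\le\tilde v_a$ for all other arms. Each $X_i$ therefore remains a favorite bundle under $v$. ∎

### A.2 Calibration of the confidence intervals

**Lemma 4.** *With the bonus (4), $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Fix an arm and an integer $l\ge0$, and let $L_l:=\log(4K(l+1)^2/\delta)$. For $2^l\le N<2^{l+1}$ we have $N\beta(N)\ge2\sqrt{2^lL_l}$. By the maximal inequality for subgaussian sums, the probability of a violation in this range is at most
$$2\exp\Big(-\frac{4\cdot2^lL_l}{2\cdot2^{l+1}}\Big)=\frac{\delta}{2K(l+1)^2}.$$
The sum over all $l$ and all arms is at most $\delta$. ∎

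## B Sample complexity analysis

In this appendix $(X^\star,p)$ is a fixed equilibrium and $\Delta:=(\Delta_a(p))_{a\in\mathbb A}$.

### B.1 Proof of Lemma 2

For $y\in\mathcal F$, set $y_{i,\emptyset}:=1-\sum_{S\ne\emptyset}y_{i,S}\ge0$. Unsold items have price zero, so $v\cdot x^\star=\sum_iu_i(X_i^\star,p)+\sum_jp_j$. Therefore
$$v\cdot(x^\star-y)=\sum_i\sum_{S\in\mathcal M_i}y_{i,S}\big(u_i(X^\star_i,p)-u_i(S,p)\big)+\sum_jp_j\Big(1-\sum_{(i,S):\,j\in S}y_{i,S}\Big). \tag{5}$$
All terms on the right are nonnegative, so $X^\star$ is efficient. If $y$ is an efficient allocation, all terms vanish, and $y$ forms an equilibrium with $p$.

Let $\Sigma$ be the first sum on the right of (5). An arm $a=(i,S)$ with $S\ne X_i^\star$ has $|x_a^\star-y_a|=y_{i,S}$ and $\Delta_a=u_i(X_i^\star,p)-u_i(S,p)$. These arms contribute at most $\Sigma$ to $\Delta\cdot|x^\star-y|$.

An arm $a=(i,X_i^\star)$ has $|x_a^\star-y_a|=\sum_{S\ne X_i^\star}y_{i,S}$, and $\Delta_a\le u_i(X_i^\star,p)-u_i(S,p)$ for each such $S$. These arms also contribute at most $\Sigma$. Hence $\Delta\cdot|x^\star-y|\le2\Sigma\le2\,v\cdot(x^\star-y)$. ∎

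### B.2 Proof of Lemma 3

For $y\in\mathcal F$ let $\lambda(y)_a:=x_a(1-y_a)+y_a(1-x_a)$, so that $\lambda=\lambda(z)$. Since $x^\star$ is an integer point, $\lambda(x^\star)=|x^\star-x|$. We also have
$$|x-z|\le\lambda\le|x^\star-x|+|x^\star-z|. \tag{6}$$
The first inequality follows from $x_a-z_a=x_a(1-z_a)-z_a(1-x_a)$. The second is $\lambda_a\le x_a+z_a$ when $x_a^\star=0$, and $\lambda_a\le(1-x_a)+(1-z_a)$ when $x_a^\star=1$.

Let $D:=\beta\cdot\lambda$ and $D^\star:=\beta\cdot|x^\star-x|$. For every $y$ we have $\tilde v\cdot y+\beta\cdot x=\hat v\cdot y+\beta\cdot\lambda(y)$. Comparing the maximizer $z$ with $x^\star$ thus gives
$$\hat v\cdot(x^\star-z)\le D-D^\star. \tag{7}$$
On $\mathcal E$, using $\hat v\cdot x\ge\hat v\cdot z$ and then (7),
$$v\cdot(x^\star-x)\le\hat v\cdot(x^\star-x)+D^\star\le\hat v\cdot(x^\star-z)+D^\star\le D.$$
By the triangle inequality and (6), $|x^\star-z|\le|x^\star-x|+\lambda$. Hence
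$$v\cdot(x^\star-z)\le\hat v\cdot(x^\star-z)+\beta\cdot|x^\star-z|\le(D-D^\star)+(D^\star+D)=2D.$$
Now (6) and Lemma 2 give
$$\Delta\cdot\lambda\le\Delta\cdot|x^\star-x|+\Delta\cdot|x^\star-z|\le2D+4D.$$
Since $q_a/\beta_a=\lambda_a/D$, this is the claim. ∎

### B.3 Proof of Theorem 1

For $\eta>0$, let $N(\eta)$ be the largest integer $N\ge1$ with $\beta(N)\ge\eta$, or $0$ if there is none.

**Lemma 5.** *For $\delta\le1/2$, $N(\eta)=O\big(\eta^{-2}\log(\frac K\delta\log(e+1/\eta))\big)$.*

*Proof.* Let $\Lambda:=\log(4K/\delta)\ge1$. The condition $\beta(N)\ge\eta$ reads
$$N\le4\eta^{-2}\big(\Lambda+2\log\log_2(2N)\big).$$
The bracket is at most $3\Lambda\sqrt N$, so $N\le144\Lambda^2\eta^{-4}$. Substituting this into the bracket gives the result. ∎

Correctness follows from Lemmas 1 and 4. For the sample complexity, assume $\mathcal E$ and fix any $p\in\mathcal P^\star$ whose gaps are all positive.

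Call arm $a$ *undersampled* in a round if $\beta_a\ge\Delta_a/12$. By Lemma 3 and Markov's inequality, the undersampled arms receive a total share of at least $1/2$ in every round with $\lambda\ne0$.

When $a$ is undersampled, $\lfloor R_a\rfloor\le N(\Delta_a/12)$ at the start of the round, so $R_a<N(\Delta_a/12)+2$ at its end. Since $R_a$ starts at $1$ and never decreases, the total share that $a$ receives while undersampled is at most $N(\Delta_a/12)+1$.

There are therefore at most $2\sum_a(N(\Delta_a/12)+1)$ rounds with $\lambda\ne0$. Each of them increases $\sum_aR_a$ by one, so
$$\tau\le\sum_aR_a\le3K+2\sum_aN(\Delta_a(p)/12).$$
On $\mathcal E$ this holds for every such $p$, and Lemma 5 gives the first bound. For the second, take $p$ with $\sum_a\Delta_a(p)^{-2}\le2H$, so that $1/\Delta_a(p)\le\sqrt{2H}$ for all $a$. ∎

## C Algorithm for substitutes markets

### C.1 The exchange graph

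A function $f$ on $2^{[m]}$ is gross substitutes if and only if $U\mapsto f(U\cap[m])$ is a valuated matroid on the $m$-element subsets of $[2m]$; see [6, 15]. Under this correspondence, Murota's upper-bound lemma and unique-max lemma take the following form.

**Lemma 6 (Murota [13]).** *Let $f$ be gross substitutes, let $S,T\subseteq[m]$, and let $d=d(S,T):=\max(|S\setminus T|,|T\setminus S|)$. List $S\setminus T$ as $j_1,\dots,j_d$ and $T\setminus S$ as $k_1,\dots,k_d$, padding the shorter list with $\bot$. Then*
$$f(S)-f(T)\ge\min_\sigma\sum_{l=1}^d\big(f(S)-f(S-j_l+k_{\sigma(l)})\big),$$
*where $\sigma$ ranges over the permutations of $[d]$. Equality holds if the minimizing permutation is unique.*

A bundle larger than $S$ appears on the right only if $|T|>|S|$, and then it has size $|S|+1\le|T|$. Subtracting prices gives a quantitative form of the single improvement property of [8].

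**Lemma 7.** *In a substitutes market, suppose that $u_i(S,p)-u_i(S',p)\ge\eta\ge0$ for every neighbor $S'$ of $S\in\mathcal M_i$. Then $u_i(S,p)-u_i(T,p)\ge\eta\,d(S,T)$ for every $T\in\mathcal M_i$.*

We give the unsold items to an extra agent $0$, with $v_0\equiv0$ and no capacity constraint. The *exchange graph* $G(X)$ has node set $[m]\cup\{\bot\}$. For each agent $i\in\{0,\dots,n\}$, each $j\in X_i\cup\{\bot\}$ and each $k\in([m]\setminus X_i)\cup\{\bot\}$ such that $X_i-j+k$ is a neighbor of $X_i$, it has an arc $(j,k)$ with label $i$ and length
$$\ell(j,k):=v_i(X_i)-v_i(X_i-j+k).$$
There are no loops, and only arcs leaving $\bot$ can be parallel. The *slack* of the arc at prices $p$ is
$$\ell(j,k)+p_k-p_j=u_i(X_i,p)-u_i(X_i-j+k,p).$$

Cycles are simple and directed. We write $|C|$ for the number of arcs of a cycle $C$ and $\ell(C)$ for its total length. Performing all the exchanges of $C$ gives an allocation $X\oplus C\neq X$. Capacities are respected, because at most one arc of $C$ leaves $\bot$.

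An agent may take part in several exchanges of $C$, so the welfare need not change by exactly $-\ell(C)$. The next lemma is the usual shortcut argument for this situation [13], extended to perturbed lengths.

**Lemma 8.** *Suppose that $W(X\oplus C)\ne W(X)-\ell(C)$. Then there are integers $b\ge c\ge1$ and cycles $C_1,\dots,C_b$, each with fewer arcs than $C$, such that $\sum_l|C_l|\le c|C|$ and*
$$\sum_{l=1}^b\hat\ell(C_l)\le c\,\hat\ell(C)+3b\varepsilon$$
*for every $\varepsilon\ge0$ and all arc lengths $\hat\ell$ with $\|\hat\ell-\ell\|_\infty\le\varepsilon$.*

*Proof.* **Case 1.** The cycle contains arcs $(j,\bot)$ and $(\bot,k)$ with the same label $i$. Definition 3, applied to $X_i+k$, $X_i-j$ and the item $j$, gives $\ell(j,k)\le\ell(j,\bot)+\ell(\bot,k)$. Let $C_1$ be obtained by replacing the two arcs with $(j,k)$, and take $b=c=1$.

**Case 2.** Otherwise, let $Y:=X\oplus C$. For each agent $i$, the tails and heads of the arcs of $C$ labeled $i$ contain $\bot$ at most once in total. They are therefore the padded lists of Lemma 6 for $S=X_i$ and $T=Y_i$.

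If the pairing given by $C$ were the unique minimizer for every agent, Lemma 6 would give $W(X)-W(Y)=\ell(C)$. So some agent has a different pairing that is at most as long. Decompose the corresponding permutation into orbits. At least one nontrivial orbit does not increase the length. After renumbering, we obtain $b\ge2$ arcs $e_l=(j_l,k_l)$ of $C$ and arcs $f_l=(j_l,k_{l+1})$ of $G(X)$, with indices modulo $b$, such that
$$\sum_l\ell(f_l)\le\sum_l\ell(e_l).$$

Let $P_l$ be the path along $C$ from $k_{l+1}$ to $j_l$, and let $C_l$ consist of $f_l$ and $P_l$. Since $k_{l+1}\ne k_l$, we have $|C_l|<|C|$. The sequence $P_b,e_b,P_{b-1},e_{b-1},\dots,P_1,e_1$ is a closed walk along $C$, so it covers $C$ a whole number $c\ge1$ of times. Hence $\sum_l|C_l|=c|C|$, which implies $c<b$, and
$$\sum_l\hat\ell(C_l)=c\,\hat\ell(C)+\sum_l\big(\hat\ell(f_l)-\hat\ell(e_l)\big)\le c\,\hat\ell(C)+2b\varepsilon. \qquad ∎$$

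### C.2 Proof of Theorem 4

**Step 1: every cycle of $G(X^\star)$ has length at least $\Gamma$.** Suppose not, and among the cycles with $\ell(C)<\Gamma$ take one with the fewest arcs. By the definition of $\Gamma$, we have $W(X^\star\oplus C)\ne W(X^\star)-\ell(C)$. Lemma 8 with $\varepsilon=0$ then gives a cycle with fewer arcs and length at most $\frac cb\ell(C)\le\max(\ell(C),0)<\Gamma$. This is a contradiction.

**Step 2: construction of prices.** Shorten every arc leaving $\bot$ by $\Gamma/2$, and call the new lengths $\ell'$. Every cycle has $\ell'$-length at least $\Gamma/2$.

The graph is strongly connected. Each item has an arc to $\bot$, agent $0$ provides an arc from $\bot$ to each sold item, and any buyer provides an arc into each unsold item, either from $\bot$ or from a sold item. Let $\rho(j,k)$ be the shortest-path distance for $\ell'$. Then $\rho(j,j)=0$, and
$$\rho(j,k)+\rho(k,j)\ge\Gamma/2\quad\text{for } j\ne k. \tag{8}$$
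We average the distance potentials, a device also used in max-plus algebra [18]:
$$p_j:=\frac1{m+1}\sum_{w\in[m]\cup\{\bot\}}\big(\rho(j,w)-\rho(\bot,w)\big).$$
For every arc $(j,k)$,
$$(m+1)\big(\ell'(j,k)+p_k-p_j\big)\ge\sum_w\big(\rho(j,k)+\rho(k,w)-\rho(j,w)\big), \tag{9}$$
and every term on the right is nonnegative. In particular, all slacks are nonnegative, and the arcs leaving $\bot$ have slack at least $\Gamma/2$.

**Step 3: few slacks are small.** Fix an item $j$ and any $t$ arcs leaving it. Their heads $k_1,\dots,k_t$ are distinct. Sum (9) over these arcs, keeping only $w\in\{j,k_1,\dots,k_t\}$. By (8), the terms with $w=j$ add up to at least $t\Gamma/2$. The others add up to
$$\sum_{l,l'}\big(\rho(j,k_l)+\rho(k_l,k_{l'})-\rho(j,k_{l'})\big)=\sum_{l,l'}\rho(k_l,k_{l'})\ge\binom t2\frac\Gamma2.$$
The $t$ slacks thus sum to at least $\frac{t(t+1)\Gamma}{4(m+1)}$. Consequently, the $t$-th smallest slack among the arcs leaving $j$ is at least
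$$\frac{(t+1)\Gamma}{4(m+1)}. \tag{10}$$

**Step 4: conclusion.** The arcs of agent $0$ show that $p_j\ge0$ for sold items and $p_j\le0$ for unsold items. Raise the latter prices to zero. No arc of a real buyer leaves an unsold item, so none of their slacks decreases.

All these slacks are at least $\Gamma/(2(m+1))$. By Lemma 7, $(X^\star,p)$ is an equilibrium and all its gaps are at least this large. This proves the bound on $\omega$.

The pair is also an equilibrium of the local market, whose arms are of three kinds.

- At most $nm$ arms correspond to arcs leaving $\bot$. Each contributes at most $4/\Gamma^2$ to $\sum_a\Delta_a^{-2}$.
- By (10), the arms that correspond to arcs leaving a given item contribute at most $\frac{16(m+1)^2}{\Gamma^2}\sum_{t\ge1}(t+1)^{-2}\le\frac{11(m+1)^2}{\Gamma^2}$ together.
- At most $m$ arms have the form $(i,X_i^\star)$. Each contributes at most $4(m+1)^2/\Gamma^2$.

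The total is the first bound on $H_{\rm loc}$. The second follows by using prices with margin $\omega$, since restricting the menus does not decrease the gaps. ∎

### C.3 Searching for the efficient allocation

**Lemma 9.** *Let $\Gamma>0$ and $X\ne X^\star$. Then $G(X)$ has a cycle $C$ with*
$$\frac{\ell(C)}{|C|}\le-\max\Big\{\frac\omega2,\ \frac{W(X^\star)-W(X)}{2m}\Big\}.$$

*Proof.* Let $d_i:=d(X_i,X_i^\star)$ for $0\le i\le n$, and let $d:=\sum_{i\ge0}d_i\le2m$. Applying Lemma 6 to each agent gives $d$ arcs of $G(X)$ with total length at most $W(X)-W(X^\star)$.

Each item whose owner differs in $X$ and $X^\star$ has exactly one of these arcs entering it and one leaving it. The other items have none, so $\bot$ is balanced too. The arcs therefore decompose into cycles, and one of them has mean length at most $-(W(X^\star)-W(X))/d$.

It remains to show that $W(X^\star)-W(X)\ge\omega d/2$. Identity (5) and Lemma 7, at prices with margin $\omega$, give $W(X^\star)-W(X)\ge\omega\sum_{i\ge1}d_i$. Each item gained by agent $0$ is lost by a buyer, and each item lost by agent $0$ is gained by a buyer. Hence $d_0\le\sum_{i\ge1}d_i$, which completes the proof. ∎

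With exact values one would cancel cycles of minimum mean length [7, 13]. With estimated lengths, such a cycle may have an undetected shortcut, and executing it may lower the welfare. We prevent this by a harmonic penalty on the number of arcs. Let
$$h(t):=\sum_{l=1}^{t-1}\frac1l,\qquad Q:=(n+m)(m+1)+8m(r+1)(m+1)=O(nm+rm^2).$$

> **Algorithm 2: Search**
>
> Start from the allocation $X$ that sells nothing. For stages $s=1,2,\dots$, set $\gamma_s:=2^{-s}$ and $\varepsilon_s:=\gamma_s/(10\,h(m+1))$, and proceed as follows.
> 1. For each buyer $i$, estimate the values of $X_i$ and of its neighbors. Each nonempty bundle receives $\lceil8\varepsilon_s^{-2}\log(32Qs^2)\rceil$ fresh queries. Let $\hat\ell$ be the resulting arc lengths.
> 2. Find a cycle $C$ of $G(X)$ that minimizes $\mathrm{score}(C):=\hat\ell(C)/|C|+4\varepsilon_s\,h(|C|)$.
> 3. End the stage if $\mathrm{score}(C)>-\gamma_s/2$, or if $C$ and the cycles already executed in this stage have more than $8m$ arcs in total.
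> 4. Otherwise set $X:=X\oplus C$, repeat step 1 for the buyers whose bundle has changed, and return to step 2.

Step 2 takes polynomial time. Dynamic programming finds the best closed walk with each number of arcs up to $m+1$. A walk that minimizes the score is a simple cycle, since otherwise it would contain a cycle with fewer arcs and no larger mean.

**Lemma 10.** *The first $s$ stages use $O(4^sQ\log^2(2m)\log(Qs))$ queries. If $\Gamma>0$, then with probability at least $7/8$ we have $X=X^\star$ at the end of every stage with $\gamma_s\le\omega/2$.*

*Proof.* A stage begins with at most $(n+m)(m+1)$ estimates. It then changes a bundle at most $8m$ times, and each change requires at most $(r+1)(m+1)$ new estimates. So a stage makes at most $Q$ estimates, which gives the bound on the number of queries.

Conditionally on the past, an estimate of stage $s$ has error above $\varepsilon_s/2$ with probability at most $1/(16Qs^2)$. With probability at least $1-\sum_s1/(16s^2)\ge7/8$, we therefore have $\|\hat\ell-\ell\|_\infty\le\varepsilon_s$ throughout every stage $s$. Assume this, and write $\gamma,\varepsilon$ for $\gamma_s,\varepsilon_s$.

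*A selected cycle with score at most $-\gamma/2$ would raise the welfare by at least $\gamma|C|/2$.* Let $\mu:=\hat\ell(C)/|C|<0$. Suppose that $W(X\oplus C)\ne W(X)-\ell(C)$. Since $\mu<0$, Lemma 8 gives
$$\sum_l\hat\ell(C_l)\le c\mu|C|+3b\varepsilon\le\sum_l\big(\mu|C_l|+3\varepsilon\big).$$
Some $C_l$ then satisfies
$$\mathrm{score}(C_l)\le\mu+\frac{3\varepsilon}{|C_l|}+4\varepsilon\,h(|C_l|)<\mu+4\varepsilon\,h(|C_l|+1)\le\mathrm{score}(C).$$
This contradicts the choice of $C$. The welfare thus changes by exactly $-\ell(C)$. Since $h(|C|)\ge1$, we have $\ell(C)/|C|\le\mu+\varepsilon\le\mathrm{score}(C)\le-\gamma/2$.

*If the smallest score exceeds $-\gamma/2$, every cycle has true mean length above $-\gamma$.* Indeed, a cycle of true mean at most $-\gamma$ has score at most $-\gamma+\varepsilon+4\varepsilon h(m+1)\le-\gamma/2$.

We now show by induction that stage $s$ starts with $W(X^\star)-W(X)\le4m\gamma_s$. For $s=1$ this holds because the welfare lies in $[0,m]$. By the first statement, the cycles of stage $s$ with score at most $-\gamma_s/2$ then have at most $8m$ arcs in total. So the stage ends because the smallest score exceeds $-\gamma_s/2$.

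At that point the second statement and Lemma 9 give $W(X^\star)-W(X)\le2m\gamma_s=4m\gamma_{s+1}$. They also give $X=X^\star$ if $\gamma_s\le\omega/2$. ∎

### C.4 Proof of Theorem 3

> **Algorithm 3: Search-and-Certify**
>
> For epochs $\nu=1,2,\dots$, using fresh samples:
> 1. Run Search for $2^\nu$ queries. Let $X$ be the allocation at the end of its last completed stage, or the empty allocation if no stage was completed.
> 2. Run P-LUCB with risk $\delta/(2\nu^2)$ on the local market at $X$, for at most $2^\nu$ queries.
> 3. If it recommends a pair $(X,p)$ with this same allocation $X$, output that pair.

**Correctness.** With probability at least $1-\sum_\nu\delta/(2\nu^2)\ge1-\delta$, every recommendation made in step 2 is an equilibrium of its local market. If $(X,p)$ is an equilibrium of the local market at $X$, Lemma 7 with $\eta=0$ shows that it is an equilibrium of the whole market.

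**Sample complexity.** Let $\Gamma>0$. Then $\omega>0$ by Theorem 4. Also $\omega\le1$, since $X^\star$ gives some buyer a nonempty bundle, whose utility is at most $1$. By Lemma 10, the search completes a stage with $\gamma_s\le\omega/2$ within
$$B_0=O\Big(\frac Q{\omega^2}\log^2(2m)\log\Big(Q\log\frac e\omega\Big)\Big)$$
queries.

The local market at $X^\star$ has at most $Q$ arms, and $X^\star$ is its only efficient allocation. Suppose that $X=X^\star$ in epoch $\nu$. By Theorem 1, with probability at least $7/8$, P-LUCB recommends a pair $(X^\star,p)$ within $B_1+B_2\log\nu$ queries, where $B_1$ and $B_2$ are constant multiples of
$$Q+H_{\rm loc}\log\Big(\frac Q\delta\log(e+H_{\rm loc})\Big)\qquad\text{and}\qquad H_{\rm loc},$$
respectively.

Let $\nu_0$ be the first epoch from which $2^\nu\ge\max(B_0,B_1+B_2\log\nu)$ always holds. We have $B_2\log\nu\le2^{\nu-1}$ once $2^\nu$ exceeds a constant multiple of $(1+B_2)\log\log(e^e+B_2)$, and this quantity is $O(B_1)$. Hence $2^{\nu_0}=O(B_0+B_1)$.

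Each epoch $\nu\ge\nu_0$ produces an output with probability at least $3/4$, and epoch $\nu$ uses at most $2^{\nu+1}$ queries. Therefore
$$\mathbb E[\tau]\le2^{\nu_0+2}+\sum_{l\ge1}2^{\nu_0+l+1}4^{-l}=O(B_0+B_1).$$
Finally, $H_{\rm loc}\le Q/\omega^2$ gives $B_1=O(H_{\rm loc}\log(1/\delta)+Q\omega^{-2}\log(Q\log(e/\omega)))$. The theorem follows. ∎

## D Lower Bounds

In this appendix the noise is standard Gaussian and $\delta\le1/100$. Fix a $\delta$-correct algorithm and a market $v$ with $\mathbb P_v(\tau\le B)\ge1/2$.

Let $\bar N_a$ be the expected number of queries to arm $a$, under $v$, among the first $\min(\tau,B)$ queries. Thus $\sum_a\bar N_a\le B$. Let $E$ be the event that $\tau\le B$ and the recommendation $(\hat X,\hat p)$ is an equilibrium of $v$. Then $\mathbb P_v(E)\ge0.49$. For another market $v'$, let $F(v')$ be the event that $\tau\le B$ and the recommendation is not an equilibrium of $v'$.

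**Lemma 11.** *If the algorithm is $\delta$-correct on $v'$, then*
$$\mathbb P_v(F(v'))\le\frac{\sum_a\bar N_a(v_a-v_a')^2}{\log(1/\delta)}+0.05.$$

*Proof.* The Kullback–Leibler divergence between the laws of the truncated history under $v$ and $v'$ is $\mathrm{KL}=\frac12\sum_a\bar N_a(v_a-v_a')^2$; see [11]. Let $\theta:=\frac12\log(1/\delta)$. The Donsker–Varadhan inequality and $\mathbb P_{v'}(F(v'))\le\delta$ give
$$\theta\,\mathbb P_v(F(v'))\le\mathrm{KL}+\log\mathbb E_{v'}\big[e^{\theta\mathbf 1_{F(v')}}\big]\le\mathrm{KL}+\sqrt\delta.$$
Divide by $\theta$ and note that $\sqrt\delta/\theta\le0.05$. ∎

### D.1 Proof of Theorem 2

The algorithm may recommend different prices on different runs. We show that their average has large gaps.

Since $\mathbb P_v(E)>0$, the market has an equilibrium. Fix an efficient allocation $X^\star$. By Lemma 2, $\mathcal P^\star$ is the set of prices that form an equilibrium with $X^\star$. It is a polytope, bounded because no bundle of $X^\star$ can cost more than its value. On this polytope each $\Delta_a$ is affine or a minimum of affine functions, hence concave. Let
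$$\bar p:=\mathbb E_v[\hat p\mid E]\in\mathcal P^\star.$$

Fix an arm $a$ and any $w>0$ with $\bar N_aw^2\le\frac1{16}\log(1/\delta)$. Let $v^+$ and $v^-$ be obtained from $v$ by changing $v_a$ to $v_a+w$ and to $v_a-w$. By Lemma 11,
$$\mathbb P_v\big(F(v^+)\cup F(v^-)\big)\le2\Big(\frac1{16}+0.05\Big)\le\frac12\,\mathbb P_v(E).$$
So, conditionally on $E$, with probability at least $1/2$ the recommendation is an equilibrium of all three markets $v$, $v^+$ and $v^-$. In that case $\Delta_a(\hat p)\ge w$: this follows from $v^-$ if $\hat X$ uses arm $a$, and from $v^+$ otherwise.

Jensen's inequality now gives $\Delta_a(\bar p)\ge w/2$. As $\Delta_a(\bar p)$ is finite, we must have $\bar N_a>0$. Taking the largest admissible $w$ for each arm,
$$H\le\sum_a\frac1{\Delta_a(\bar p)^2}\le\sum_a\frac{64\bar N_a}{\log(1/\delta)}\le\frac{64B}{\log(1/\delta)}.$$
The bound on the expectation follows from Markov's inequality with $B=2\mathbb E[\tau]$. ∎

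### D.2 Proof of Theorem 5

All markets below have unit-demand valuations $v_i(S)=\max_{j\in S}v_{ij}$, which are gross substitutes. The condition $\gamma\le1/(5m)$ keeps all values in $[0,1]$. Let $X^\star$ give item $i$ to buyer $i$ for each $i\le m$.

**First market.** For $i\le m$, let $v_{ii}=1/2$ and $v_{i,i+1}=1/2-\gamma/m$, with item indices modulo $m$. All other $v_{ij}$ are zero.

Only $X^\star$ and its cyclic shift give each of the first $m$ buyers an item of positive value. The shift loses $\gamma$ in welfare, and every other allocation loses at least $1/2$. Hence $\Gamma=\gamma$.

Let $v^{(i)}$ be the market in which $v_{i,i+1}$ is raised by $2\gamma/m$. At any equilibrium of $v$, the $m$ slacks $\gamma/m+p_{i+1}-p_i$ are nonnegative and sum to $\gamma$. At least $m/2$ of them are therefore smaller than $2\gamma/m$. On $E$, at least $m/2$ of the events $F(v^{(i)})$ thus occur.

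The market $v^{(i)}$ differs from $v$ only on the arms of buyer $i$, and by at most $2\gamma/m$. Summing Lemma 11 over $i$ gives
$$0.49\cdot\frac m2\le\frac{4\gamma^2B}{m^2\log(1/\delta)}+0.05\,m,$$
which implies the first claim.

**Second market.** Let $v_{ij}=3\gamma j+\gamma\mathbf 1\{i=j\}$ for all $i\in[n]$ and $j\in[m]$. Every allocation satisfies $W(X)\le\sum_j3\gamma j+\gamma|\{i\le m:i\in X_i\}|$. Hence $X^\star$ is efficient and $\Gamma\ge\gamma$. At the prices $p_j=3\gamma j+\gamma/2$, all gaps are at least $\gamma/2$, so $\omega\ge\gamma/2$.

Write any equilibrium prices as $p_j=3\gamma j+t_j$. Buyer $j\le m$ weakly prefers item $j$ to the empty bundle and to item $i$. This gives $t_j\le\gamma$ and $t_j-t_i\le\gamma$. For $j\ne i$, the difference $u_i(X_i^\star,p)-u_i(\{j\},p)$ equals $\gamma-t_i+t_j$ if $i\le m$, and $t_j$ if $i>m$. In both cases it is at most $2\gamma$.

For $j\ne i$, let $v^{(i,j)}$ be the market in which $v_{ij}$ is raised by $3\gamma$. It has no equilibrium in common with $v$, so $E\subseteq F(v^{(i,j)})$. It changes the value of an arm $(i,S)$ only if $j=\max S$, and then by at most $3\gamma$. Each arm is thus affected by at most one of these markets.

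There are $nm-m\ge nm/2$ such markets. Summing Lemma 11 over them gives
$$(0.49-0.05)\,\frac{nm}2\le\frac{9\gamma^2B}{\log(1/\delta)},$$
which implies the second claim. ∎
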